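\documentclass[12pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{indentfirst}
\usepackage[top=2.5cm,bottom=2.5cm,right=2cm,left=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Limits of Input Convergence and Stability in the Extended Infinite Horizon Model Predictive Control with Moving Set-Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\footnotesize
Model Predictive Control (MPC) is often applied to plants in which many steady inputs produce the same output. For the extended infinite horizon MPC of Odloak with a constant set-point, Alvarez, de Bernardini and Gallesco proved output stability and, for a suitable slack weight, convergence of the cost, for any gain matrix $D_0$ and any input horizon $m$. This paper determines how far these results extend to the inputs when the set-point moves. We consider stable plants with an exact model, reachable set-points and bounded rectangular constraints, with rate limits that allow moves in both directions. For every $m\geq 2$, we tune the controller of one first order plant, with two outputs and four inputs, so that an arbitrarily small periodic ripple on the set-point drives the input forever around a fixed square. The circulation persists for ripples that tend to zero slowly enough, although the cost and the output then converge. We also prove matching positive results. Convergence of the set-point implies convergence of the input, for all plants and weights, if and only if $m=1$ or $\ker D_0=\{0\}$. For limits attained by an interior input, the condition becomes $m=1$ or $\dim\ker D_0\leq 1$. Set-points with summable increments always give convergent inputs, and this fails for $q$-summable increments for every $q>1$.
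\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) is the standard tool for operating multivariable processes under constraints. At every sampling instant the controller plans $m$ input moves by minimizing a predicted cost, implements the first one, and discards the rest. When the plant has spare inputs, its static gain $D_0$ has a nontrivial kernel, and the set-point does not determine where the inputs should come to rest. Moreover, the set-point seen by the optimizer is seldom exactly constant, since it is revised by an upper layer or corrected by an estimate of the output disturbance.

Convergence and stability of MPC are usually established by using the optimal cost as a Lyapunov function. Rawlings and Muske (1993) did so with an infinite prediction horizon. Rodrigues and Odloak (2003) and Odloak (2004) carried the method over to output tracking, by means of an incremental model and of a slack variable in the terminal constraint. The resulting controller is known as the extended infinite horizon MPC.

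Alvarez, de Bernardini and Gallesco (2024) analyzed this controller for a gain $D_0$ that need not be regular and a horizon $m$ that need not be $1$. For a constant reachable set-point, they showed that the output is stable and that the cost tends to zero if the slack weight is suitably chosen. Their theorems leave open the motion of the input along $\ker D_0$.

Limon et al.\ (2008) introduced the closely related MPC for tracking, in which an artificial steady state plays the role of the slack. K\"ohler, M\"uller and Allg\"ower (2020) proved its exponential stability, assuming that the steady output determines the steady state and input. Without this assumption, the guarantee reported in the survey of Krupa et al.\ (2024) is convergence to the \emph{set} of optimal steady states.

Klein and Huang (1983) observed that a redundant manipulator drifts when its hand repeats a closed path, and Durham and Bordignon (1996) met a similar path dependence in the allocation of aircraft control surfaces. Grimm et al.\ (2004) gave nonlinear MPC loops whose stability is destroyed by arbitrarily small disturbances. These are the closest phenomena to ours that we know of. In our setting the plant is linear, each optimization problem is a strictly convex quadratic program, and the drift persists while the set-point converges.

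The objective of this paper is to decide when the theorems of Alvarez et al.\ (2024) extend to the inputs under moving set-points. Each of their two generalizations is harmless alone: if $m=1$ or $\ker D_0=\{0\}$, then small set-points give small inputs and convergent set-points give convergent inputs. Our main result is that both statements can fail when the two generalizations are combined. We give a plant and, for each $m\geq2$, a tuning for which the input circulates around a fixed square under arbitrarily small set-point pulses. The slack weights of Alvarez et al.\ are included. A second example completes the classification in terms of $m$ and $\dim\ker D_0$. The examples do not contradict any result for constant set-points, and we do not treat controllers with input targets, such as that of Gonz\'alez and Odloak (2009).

The remaining sections are arranged as follows. Section 2 formulates the controller and proves the positive results. Section 3 contains the examples and the classification. The Appendix compares our weights with those of Alvarez et al.\ (2024).

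\section{Extended Infinite Horizon MPC with moving set-point}

\subsection{Formulation and results}

We use the model of Odloak (2004), started at rest, so that the static part of the state equals $D_0u$. Writing $x$ for the dynamic part and $\Delta u(k)=u(k)-u(k-1)$, the model is
\begin{equation}\label{model}
x(k)=Fx(k-1)+D_d\Delta u(k),\qquad y(k)=D_0u(k)+\Psi x(k),
\end{equation}
with $u(k)\in\R^{n_u}$, $y(k)\in\R^{n_y}$, $u(0)=0$ and $x(0)=0$. All matrices are real. A complex realization is covered by separating real and imaginary parts.

At time $k\geq1$ the controller receives the current set-point $r_k$, with no preview of later ones. We put $r_0=0$. A \emph{strategy} consists of moves $\Delta u(j|k)$, $0\leq j<m$, followed by zero moves. It gives inputs $u(j|k)=u(k-1)+\sum_{i\leq j}\Delta u(i|k)$ and, through (\ref{model}), outputs $y(j|k)$. It is \emph{feasible} if $u(j|k)\in\U$ and $\Delta u(j|k)\in\Delta\U$ for all $j$. The terminal constraint fixes the slack vector as $\delta_k=D_0u(m-1|k)-r_k$. With $z(j|k)=y(j|k)-r_k-\delta_k$, the cost is
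\begin{equation}\label{cost}
V_k=\sum_{j=0}^{\infty}\|z(j|k)\|_Q^2+\sum_{j=0}^{m-1}\|\Delta u(j|k)\|_R^2+\|\delta_k\|_S^2,
\end{equation}
where $Q$, $R$ and $S$ are positive definite, $\|v\|_Q^2=v^TQv$, and $\|\cdot\|$ is the euclidean norm. The unique optimal feasible strategy is marked with a star, and $\Delta u(k)=\Delta u^*(0|k)$ is applied.

\begin{assump}\label{A1}
The spectral radius of $F$ is less than $1$. The sets $\U$ and $\Delta\U$ are compact rectangles with nonempty interior, $0\in\U$ and $0\in\inte\Delta\U$.
\end{assump}

\begin{assump}\label{A2}
Every set-point is reachable, that is, $r_k\in D_0\U$ for all $k$.
\end{assump}

\begin{thm}[Convergence]\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, suppose that $r_k\to r$. Then $V_k^*\to0$ and $y(k)\to r$. Moreover, $u(k)$ converges in each of the following cases:
\begin{itemize}
\item[(i)] $\sum_k\|r_k-r_{k-1}\|<\infty$;
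\item[(ii)] $m=1$ or $\ker D_0=\{0\}$;
\item[(iii)] $\dim\ker D_0=1$ and $r\in D_0(\inte\U)$.
\end{itemize}
\end{thm}

\begin{thm}[Stability]\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, there is a constant $C$, independent of the set-points, such that
$$\sum_{l=1}^k\|\Delta u(l)\|\leq C\sum_{l=1}^k\|r_l-r_{l-1}\|\quad\text{for all }k.$$
If $m=1$ or $\ker D_0=\{0\}$, then also $\sup_k\|u(k)\|\leq C\sup_k\|r_k\|$.
\end{thm}

Both theorems hold for all positive definite weights.

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}

In this subsection, constants denoted by $C$ or hidden in $O(\cdot)$ depend only on the model, the weights, the rectangles and $m$. Let $V(u,x,r)$ be the optimal cost when the previous input is $u$, the previous state is $x$ and the set-point is $r$. Put
$$\ell_k=\|z^*(0|k)\|_Q^2+\|\Delta u(k)\|_R^2.$$
Deleting the first optimal move and appending a zero move gives the inequality of Odloak (2004),
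\begin{equation}\label{shift}
V(u(k),x(k),r_k)\leq V_k^*-\ell_k.
\end{equation}
It holds for any set-point, and also when the constraints are removed.

The first lemma follows the usual argument of MPC for tracking, which moves the artificial steady state a little towards the target (Limon et al., 2008; K\"ohler et al., 2020). In place of uniqueness of the steady input, we use the following case of the error bound of Hoffman (1952): for $u\in\U$ and $r\in D_0\U$, there is $\bar u\in\U$ with $D_0\bar u=r$ and $\|\bar u-u\|\leq C\|D_0u-r\|$.

\begin{lem}\label{Liss}
Under Assumptions \ref{A1} and \ref{A2}, there is $\theta\in(0,1)$, independent of the set-points, such that
$$\sqrt{V_k^*}+\|x(k)\|+\|\Delta u(k)\|+\|D_0u(k)-r_k\|\leq C\sum_{l=1}^k\theta^{k-l}\|r_l-r_{l-1}\|.$$
\end{lem}

\begin{proof}
Write $u=u(k-1)$, $x=x(k-1)$, $w=D_0u-r_k$ and $\rho^2=\|x\|^2+\ell_k$. Since $\delta_k^*=y(k)-r_k-z^*(0|k)=w+O(\rho)$, we have
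$$V_k^*\geq\|w\|_S^2-C\rho\|w\|.$$
The strategy whose only move is $\alpha(\bar u-u)$, made at once, is feasible for all $\alpha>0$ below a fixed constant. Its cost is at most $((1-\alpha)^2+C\alpha^2)\|w\|_S^2+C\|x\|^2$. For a small fixed $\alpha$ this gives
$$V_k^*\leq(1-\alpha)\|w\|_S^2+C\|x\|^2.$$
The two bounds imply $\|w\|\leq C\rho$, and hence $V_k^*\leq C\rho^2$.

Let $H=\sum_{j\geq0}(F^j)^TF^j$. As $\|Fx\|_H^2=\|x\|_H^2-\|x\|^2$, there is $C_1>0$ with
$$\|x(k)\|_H^2\leq\|x\|_H^2-\tfrac12\|x\|^2+C_1\ell_k.$$
Define $W(u,x,r)=V(u,x,r)+\|x\|_H^2/(2C_1)$ and $W_k=W(u(k-1),x(k-1),r_k)$. By (\ref{shift}) and $W_k\leq C\rho^2$,
$$W(u(k),x(k),r_k)\leq W_k-\frac{\ell_k}{2}-\frac{\|x\|^2}{4C_1}\leq\theta^2W_k$$
for some $\theta<1$. The feasible strategies do not depend on $r$, and $r$ enters (\ref{cost}) only through $\|\delta_k\|_S^2$. Thus $\sqrt W$ is $1$-Lipschitz in $r$ for the norm $\|\cdot\|_S$, and
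$$\sqrt{W_{k+1}}\leq\theta\sqrt{W_k}+\|r_{k+1}-r_k\|_S,\qquad\sqrt{W_1}\leq\|r_1\|_S.$$
Each of the four terms in the statement is at most $C\sqrt{W_k}$.
\end{proof}

Next we control the motion along $\ker D_0$. For a fixed vector $r$, let
$$\omega_k=\sup_{j\geq k}\big(\|x(j)\|+\|\Delta u(j+1)\|+\|D_0u(j)-r\|\big),\qquad\Gamma=(I-F)^{-1}D_d.$$
Summing (\ref{model}) shows that, for $l\geq k$ and $v=u(l)-u(k)$,
\begin{equation}\label{sumx}
\sum_{j=k+1}^lx(j)=\Gamma v+(I-F)^{-1}F\big(x(k)-x(l)\big)=\Gamma v+O(\omega_k).
\end{equation}
The induction on facets in the next proof is borrowed from the oscillation inequality for oblique reflection problems (Bernard and El Kharroubi, 1991; Williams, 1998).

\begin{prop}\label{Posc}
Under Assumption \ref{A1}, if $m=1$ then $\|u(l)-u(k)\|\leq C\omega_k$ for all $l\geq k\geq0$.
\end{prop}

\begin{proof}
Fix $k_0$ and put $\omega=\omega_{k_0}$. Since $\U$ is bounded, we may assume that $\omega$ is so small that $\Delta u(j)\in\inte\Delta\U$ for $j>k_0$. For $l\geq k\geq k_0$, let $\mathcal F(k,l)$ be the set of facets of $\U$ that contain one of $u(k),\dots,u(l)$. We prove by induction on $n\leq2n_u$ that $v=u(l)-u(k)$ is $O(\omega)$ whenever $\mathcal F(k,l)$ has at most $n$ elements.

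Let $T$ be the space of vectors in $\ker D_0$ that are parallel to all the facets in $\mathcal F(k,l)$. Take one such facet, if there is any, and let $k'$ and $l'$ be the first and last times in $[k,l]$ at which $u$ lies on it. The intervals $[k,k'-1]$ and $[l'+1,l]$ involve fewer facets, so $u(k')-u(k)$ and $u(l)-u(l')$ are $O(\omega)$. Hence the component of $v$ normal to this facet is $O(\omega)$. Also $D_0v=O(\omega)$. There are finitely many sets of facets, so $v=v_T+O(\omega)$ with $v_T\in T$.

Let $G=\sum_{j\geq0}(\Psi F^j)^TQ\Psi F^j$. For $m=1$ the optimality conditions give
$$R\Delta u(j)+D_d^TGx(j)\in T^\perp,\qquad k<j\leq l,$$
because the gradient of the slack term and the active normals belong to $T^\perp$. Summing and using (\ref{sumx}), we obtain $v_T^T(R+D_d^TG\Gamma)v_T=O(\omega)\|v_T\|$. On the other hand, with $\xi=\Gamma v_T$,
$$v_T^TD_d^TG\Gamma v_T=\|\xi\|_G^2-(F\xi)^TG\xi\geq0,$$
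since $\|F\xi\|_G\leq\|\xi\|_G$. Therefore $\|v_T\|_R^2\leq C\omega\|v_T\|$, and $v=O(\omega)$.
\end{proof}

\begin{lem}\label{Lint}
Under Assumptions \ref{A1} and \ref{A2}, if $r_k\to r$ and $(u(k))$ has an accumulation point in $\inte\U$, then $u(k)$ converges.
\end{lem}

\begin{proof}
Without constraints, the control law is linear:
\begin{equation}\label{lin}
\Delta u(j)=L_1x(j-1)+L_2\big(D_0u(j-1)-r_j\big).
\end{equation}
Suppose that $D_0v=0$ and $(I-L_1\Gamma)v=L_2w$ for some $w$. Then $u(j)=jv$, $x(j)=\Gamma v$ is a trajectory of the unconstrained loop with constant set-point $-w$. By (\ref{shift}), its nonnegative optimal cost drops by at least $\|v\|_R^2$ at every step, so $v=0$. Consequently, for every $v$,
\begin{equation}\label{inj}
\|v\|\leq C\|D_0v\|+C\dist\big((I-L_1\Gamma)v,\operatorname{Im}L_2\big).
\end{equation}

Take a closed ball in $\inte\U$ centered at the accumulation point. By Lemma \ref{Liss}, $\omega_j$ and all the planned moves tend to zero. Hence (\ref{lin}) holds for large $j$ whenever $u(j-1)$ is in the ball. If $k$ is large and $u(k),\dots,u(l-1)$ are in the ball, summing (\ref{lin}) and applying (\ref{sumx}) and (\ref{inj}) gives $\|u(l)-u(k)\|\leq C\omega_k$. Starting from a large $k$ with $u(k)$ near the center, the input therefore never leaves the ball, and it is a Cauchy sequence.
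\end{proof}

\noindent{\it Proof of Theorem} \ref{T1}\\
Lemma \ref{Liss} gives $V_k^*\to0$, $y(k)\to r$ and $\omega_k\to0$. In case (i) it also gives $\sum_k\|\Delta u(k)\|<\infty$. Case (ii) follows from Proposition \ref{Posc} if $m=1$, and from $D_0u(k)\to r$ if $\ker D_0=\{0\}$. In case (iii), the accumulation points lie in the segment $\{u\in\U:D_0u=r\}$, which is contained in $\inte\U$ except for its endpoints. By Lemma \ref{Lint}, we may assume that every accumulation point is an endpoint. As $\Delta u(k)\to0$, there is only one.
\qed

\medskip
\noindent{\it Proof of Theorem} \ref{T2}\\
The first bound is obtained by summing Lemma \ref{Liss}. With $r=0$, the same lemma gives $\omega_0\leq C\sup_k\|r_k\|$. The second bound follows from Proposition \ref{Posc} if $m=1$, and from $\|D_0u(k)\|\leq\omega_0$ if $\ker D_0=\{0\}$.
\qed

\section{Extended Infinite Horizon MPC with drifting inputs}

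\subsection{Formulation and results}

In this section the input is $u=(a,b)\in\R^2\times\R^d$ and the output $y\in\R^2$ obeys
\begin{equation}\label{plant}
2y(k)=y(k-1)+a(k)+Bb(k-1)-K^T\Delta b(k).
\end{equation}
With $x=y-a-Bb$, this is the model (\ref{model}) for
$$F=\tfrac12I,\qquad\Psi=I,\qquad D_0=\begin{bmatrix}I&B\end{bmatrix},\qquad D_d=-\tfrac12\begin{bmatrix}I&2B+K^T\end{bmatrix},$$
so $\dim\ker D_0=d$. We consider two instances:
\begin{align*}
\text{Plant A:}&\quad d=2,\quad B=I,\quad K=\begin{bmatrix}1&-8\\8&1\end{bmatrix};\\
\text{Plant B:}&\quad d=1,\quad B=0,\quad K=\begin{bmatrix}1&-1\end{bmatrix}.
\end{align*}
The constraints are $\U=[0,1]^2\times[-2,2]^d$ and $\Delta\U=[-1,1]^{2+d}$. The tuning makes $a$ cheap to move and $b$ expensive.

\begin{assump}\label{A3}
The horizon satisfies $m\geq2$, and
$$Q=I,\qquad R=\diag(\eta^2I_2,\eta^{-2}I_d),\qquad S=\sigma I,\qquad\sigma\geq\eta^{-2},$$
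where $0<\eta\leq\eta_0(m)$, and $\eta_0(m)>0$ is a sufficiently small constant that depends only on $m$.
\end{assump}

A \emph{pulse train} is specified by arbitrary integers $1\leq k_1<k_2<\cdots$ and by amplitudes with
$$0<\eps_1\leq\eta^2,\qquad(1-\eta^3)\eps_n\leq\eps_{n+1}\leq\eps_n.$$
The set-point is $r_k=(\eps_n,\eps_n)$ for $k_{2n-1}\leq k<k_{2n}$, and $r_k=0$ at all other times. We call $[k_s,k_{s+1})$ the $s$-th \emph{stage}. Stages $2n-1$ and $2n$ form the $n$-th \emph{pulse}, during which we write $\eps(k)=\eps_n$. Pulse trains satisfy Assumption \ref{A2}.

Let $c_0,c_1,c_2,\dots$ run periodically through $(0,0)$, $(1,0)$, $(1,1)$, $(0,1)$.

\begin{thm}[Circulation]\label{T3}
Under Assumption \ref{A3}, let Plant A be driven by any pulse train with $\sum_n\eps_n=\infty$. Then $V_k^*\leq\eps(k)^2$ and $\|y(k)-r_k\|\leq2\eps(k)$ for all $k\geq k_1$. Nevertheless, there are $1=n_0<n_1<\cdots$ such that, for every $j\geq0$,
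$$\big\|u(k_{2n_j-1}-1)-(c_j,-c_j)\big\|\leq C\eps_{n_j}\qquad\text{and}\qquad\sum_{n_j\leq n<n_{j+1}}\eps_n\leq11\eta^{-2},$$
where $C$ depends only on $m$. If moreover $\eps_n\to0$, then $r_k$, $y(k)$ and $V_k^*$ tend to zero, while the set of accumulation points of $(u(k))$ is the closed curve $\{(c,-c):c\in\partial[0,1]^2\}$.
\end{thm}

The theorem covers square waves of any period and arbitrarily small amplitude. It also covers almost every path of an i.i.d.\ signal taking the two values $0$ and $(\eps_1,\eps_1)$. So the second bound of Theorem \ref{T2} fails for every $m\geq2$. The first bound has the right order: however small the pulses are, a set-point variation of at most $32\eta^{-2}$ takes the input from one corner to the next.

\begin{thm}[Oscillation]\label{T4}
Under Assumption \ref{A3}, for Plant B and any $\eps_0>0$, there are set-points $r_k\in[0,\eps_0]^2\cap D_0\U$ with $r_k\to0$ such that $\limsup_kb(k)\geq1$ and $\liminf_kb(k)\leq-1$.
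\end{thm}

The two examples show that Theorem \ref{T1} is sharp.

\begin{cor}[Classification]\label{C1}
Fix $m\geq1$ and $d\geq0$. Consider all plants with $\dim\ker D_0=d$, all positive definite weights, and all constraints and set-points that satisfy Assumptions \ref{A1} and \ref{A2}.
\begin{itemize}
\item[(i)] Convergence of $r_k$ always implies convergence of $u(k)$ if and only if $m=1$ or $d=0$.
\item[(ii)] Convergence of $r_k$ to a point of $D_0(\inte\U)$ always implies convergence of $u(k)$ if and only if $m=1$ or $d\leq1$.
\end{itemize}
\end{cor}

\begin{cor}[Summability]\label{C2}
Let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(0)=0$ and $\psi(t)/t\to0$ as $t\downarrow0$. Under Assumption \ref{A3}, there is a pulse train with $r_k\to0$ and
$$\sum_k\big(\psi(\|r_k\|)+\psi(\|r_k-r_{k-1}\|)\big)<\infty$$
for which the input of Plant A does not converge.
\end{cor}

\subsection{Proofs of Theorems \ref{T3} and \ref{T4}}

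The idea is the following. After a set-point jump, the cheap input $a$ overshoots for one step. Near a side of $[0,1]^2$ the overshoot saturates, the output lags, and the controller calls on the transient response of $b$. For $m\geq2$ this small move of $b$ is never undone. In Plant A, the diagonal of $K$ makes it hold the operating point against the side, and the off-diagonal entries make it carry the point along the side.

From now on, unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend \emph{only on} $m$. We decrease $\eta_0(m)$ finitely many times without comment. Put
$$E_k=\sqrt{V_k^*},\qquad e(k)=y(k)-r_k,\qquad p(k)=-Bb(k),\qquad\chi(t)=(t-1)_+-(-t)_+,$$
where $t_+=\max(t,0)$. Thus $p(k)$ is the value of $a$ that would give zero steady output. Since $e(k)=z^*(0|k)+\delta_k^*$, we have $\|e(k)\|\leq2E_k$. We first describe a single step.

\begin{lem}\label{Lstep}
Under Assumption \ref{A3}, suppose that $E:=E_k\leq\eta^2$ and $b(k-1)\in[-\frac32,\frac32]^d$. Let $P=p(k-1)+r_k$, $e'=y(k-1)-r_k$ and $e=e(k)$. There are $\mu,\nu\in\R^2$ such that, for $i=1,2$:
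\begin{itemize}
\item[(a)] $2e_i=-\chi(P_i-e_i')+O(\eta E)$, and $e_i=t_ie_i'+O(\eta E)$ for some $t_i\in[0,\frac12]$;
\item[(b)] $\Delta b(k)=\eta^2\big(B^T\nu-K\mu+O(\eta E)\big)$, and $\mu_i=-\kappa_ie_i+O(\eta E)$ for some $\kappa_i\in[\frac12,\frac23]$;
\item[(c)] if $\nu_i>0$ then $1-P_i\leq|e_i|+C\eta E$, and if $\nu_i<0$ then $P_i\leq|e_i|+C\eta E$.
\end{itemize}
For Plant A, in addition:
\begin{itemize}
\item[(d)] $\Delta p(k)=\lambda(\bar a-P)+O(\eta^2E)$ for some $\bar a\in[0,1]^2$ and $\lambda\in[\frac1{m+1},\frac1m]$;
\item[(e)] $V_k^*\leq C\ell_k+C\eta^2\|e'\|^2$.
\end{itemize}
\end{lem}

\begin{proof}
Write $a_j$, $b_j$, $z_j$, $\delta$ for the optimal predicted quantities, and let $\bar a=a_{m-1}$. From (\ref{cost}),
\begin{equation}\label{apriori}
\sum_j\|z_j\|^2\leq E^2,\qquad\max\big(\eta^2\|\Delta a_j\|,\ \|\Delta b_j\|,\ \|\delta\|\big)\leq\eta E.
\end{equation}
Hence $\bar a=P+O(\eta E)$ and $e=z_0+O(\eta E)$, and only the constraints $a_j\in[0,1]^2$ can be active.

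\emph{The plan for $a$.} Let $v_j=a_j-\bar a$, which vanishes for $j\geq m-1$. By (\ref{plant}),
$$2z_j=z_{j-1}+v_j+B(b_{j-1}-b_{m-1})-K^T\Delta b_j,\qquad z_{-1}=e'-\delta,$$
where $b_{-1}=b(k-1)$. Freeze $\bar a$ and all the $b_j$, and regard $v=(v_0,\dots,v_{m-2})$ as a variable in the box $([0,1]^2-\bar a)^{m-1}$. Define $\hat z(v)$ by $2\hat z_j=\hat z_{j-1}+v_j$, $\hat z_{-1}=e'$, and put $\Phi(v)=\sum_{j\geq0}\|\hat z_j\|^2$.

By (\ref{apriori}), the difference $z-\hat z$, which does not depend on $v$, has $\ell^2$-norm $O(\eta E)$. Together with the bound on $\eta^2\Delta a_j$, this shows that the gradients of $V_k$ and $\Phi$ at the optimal $v$ differ by $O(\eta E)$. Moreover, $\Phi$ is strongly convex with an absolute modulus, because $v_j=2\hat z_j-\hat z_{j-1}$. If $\hat v$ minimizes $\Phi$ on the box, the two optimality conditions give
$$\|v-\hat v\|^2\leq C\langle\nabla\Phi(v)-\nabla\Phi(\hat v),v-\hat v\rangle\leq C\langle\nabla\Phi(v)-\nabla V_k(v),v-\hat v\rangle.$$
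Writing $\hat z=\hat z(\hat v)$ from now on, we conclude that
\begin{equation}\label{close}
\|v-\hat v\|+\|z-\hat z\|_{\ell^2}=O(\eta E).
\end{equation}

The problem for $\hat v$ splits into coordinates, and we omit the index $i$ in this paragraph. For $j\leq m-2$, the solution $\hat v_j$ is the point of $[-\bar a,1-\bar a]$ nearest to $-\hat z_{j-1}$. Indeed, this interval contains $0$, so the rule applies the extreme admissible value until $\hat z$ can be brought to zero, and then keeps it at zero. It thus minimizes all the $|\hat z_j|$ simultaneously. In particular,
\begin{equation}\label{greedy}
2\hat z_0=-\chi(\bar a-e'),\qquad\hat z_j\text{ lies between }0\text{ and }\tfrac12\hat z_{j-1},\qquad|\hat v_j|\leq|\hat z_{j-1}|\qquad(j\geq0).
\end{equation}
With (\ref{close}), this proves (a).

Let $\zeta=\sum_{j\geq0}2^{-j-1}z_j$. Since $\sum_j2^{-2j-1}=\frac23$, the same relations show that the $i$-th coordinate of $\zeta$ is $\kappa_ie_i+O(\eta E)$, with $\kappa_i\in[\frac12,\frac23]$.

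\emph{The first move of $b$.} Regard $V_k$ as a function of the $a_j$ and $b_j$, and let $\pi_j=-\frac12\partial V_k/\partial a_j$ at the optimum. A coordinate of $\pi_j$ can be positive only if that of $a_j$ is $1$, and negative only if it is $0$. Put $\mu=\pi_0$ and $\nu=\sum_{j=1}^{m-1}\pi_j$. For $j\geq1$, (\ref{close}) and (\ref{greedy}) place the $i$-th coordinate of $a_j$ within $|e_i|+O(\eta E)$ of $P_i$. This proves (c).

We now differentiate $V_k/2$ along three translations: of $a_0$ alone, of all the $a_j$, and of all the $b_j$. \emph{Because $m\geq2$, the first one leaves $\bar a$ and $\delta$ unchanged.} We get
\begin{align*}
-\mu&=\zeta+\eta^2(\Delta a_0-\Delta a_1),\\
-\mu-\nu&=-\zeta+\eta^2\Delta a_0+\sigma\delta,\\
0&=-(2B^T+K)\zeta+\eta^{-2}\Delta b_0+\sigma B^T\delta.
\end{align*}
By (\ref{apriori}), the first two lines give $\zeta=-\mu+O(\eta E)$ and $\sigma\delta=-2\mu-\nu+O(\eta E)$. Substitution in the third line proves (b).

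\emph{Plant A.} Differentiating with respect to the single move $\Delta b_j$ gives
\begin{equation}\label{bj}
\Delta b_j=-\eta^2\sigma\delta+O(\eta^2E),\qquad0\leq j<m.
\end{equation}
Hence $\bar a-P=\delta-\sum_j\Delta b_j=(1+m\eta^2\sigma)\delta+O(\eta^2E)$. This proves (d), with $\lambda=\eta^2\sigma/(1+m\eta^2\sigma)$.

Finally, (\ref{close}) and (\ref{greedy}) give $\sum_j\|z_j\|^2\leq C\|z_0\|^2+C\eta^2E^2$, and $\|\Delta a_j\|\leq C\|e'\|+C\eta E$ for $j\geq1$. By (\ref{bj}) and $\sqrt\sigma\leq\eta\sigma$, both $\eta^{-1}\|\Delta b_j\|$ and $\sqrt\sigma\|\delta\|$ are at most $\eta^{-1}\|\Delta b_0\|+C\eta E$. Adding up,
$$E^2\leq C\ell_k+C\eta^2\|e'\|^2+C\eta^2E^2,$$
and (e) follows by absorbing the last term.
\end{proof}

Let $f_1,f_2$ be the canonical basis of $\R^2$. We label the sides of a square by their outward normals $f\in\{\pm f_1,\pm f_2\}$. We say that odd stages \emph{face} the sides $f_1,f_2$, and that even stages face $-f_1,-f_2$.

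\begin{lem}\label{Lbound}
Under Assumption \ref{A3}, let Plant A be driven by a pulse train. Then Lemma \ref{Lstep} applies at every $k\geq k_1$ and, with $\eps=\eps(k)$:
\begin{itemize}
\item[(i)] $E_k\leq\eps$, and the sum of the $E_l$ over the times $l\leq k$ in the stage of $k$ is $O(\eps)$;
\item[(ii)] $\dist(y(k),[0,\eps]^2)=O(\eta\eps)$ and $a(k)-p(k)=O(\eps)$;
\item[(iii)] $\dist(p(k),[0,1-\eps]^2)=O(\eta^2\eps)$.
\end{itemize}
\end{lem}

\begin{proof}
Suppose that $E_l\leq\eps(l)$ and $b(l-1)\in[-\frac32,\frac32]^2$ for $k_1\leq l\leq k$. We derive the other bounds up to time $k$, with constants independent of $k$, and then recover the supposition at time $k+1$. Items (a)--(e) refer to Lemma \ref{Lstep}.

By (\ref{shift}), the cost does not increase within a stage. If $l-1$, $l$ and $l+1$ belong to one stage, then $e'=e(l-1)$ at time $l$, and (e) gives
$$V_{l+1}^*\leq V_l^*-\ell_l\leq(1-C^{-1}+4\eta^2)V_{l-1}^*.$$
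So $E_l$ decays geometrically within a stage, which proves (i).

By the second part of (a),
$$\dist\big(y_i(l),[0,\eps(l)]\big)\leq\tfrac12\dist\big(y_i(l-1),[0,\eps(l-1)]\big)+C\eta\eps(l).$$
This proves the first bound in (ii). The second follows from (\ref{plant}) and (\ref{apriori}).

For (iii), fix a side $f$. Let $X_l\geq0$ be the amount by which $p(l)$ violates the corresponding inequality of $[0,1-\eps(l)]^2$. These squares increase with $l$. If $X_l>0$, then $P$ is far from the opposite side, so $\langle\nu,f\rangle\geq0$ by (c). As $\Delta p=-\Delta b$, item (b) gives
$$X_l\leq X_{l-1}+C\eta^2E_l.$$
At the first time of a stage facing $f$, the point $P$ violates the side $f$ of $[0,1]^2$ by at most $X_{l-1}$. There (d) gives
$$X_l\leq\frac m{m+1}X_{l-1}+C\eta^2\eps(l).$$
By (i), a complete pulse thus turns a violation $X$ into at most $\frac m{m+1}X+C\eta^2\eps_n$, and during the pulse the violation is at most $X+C\eta^2\eps_n$. Initially $X=0$, and $\eps_{n+1}\geq(1-\eta^3)\eps_n$, so (iii) follows. In particular $b(k)\in[-\frac32,\frac32]^2$.

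If $k+1$ is in the stage of $k$, then $E_{k+1}\leq E_k$. Otherwise put $\eps=\eps(k+1)$, and let $\hat p$ be the point of $[0,1-\eps]^2$ nearest to $p(k)$. Consider the strategy $b_j=-\hat p$, $a_j=\hat p+r_{k+1}$ for all $j$. It is feasible and has zero slack, with $\Delta a_0=O(\eps)$ and $\Delta b_0=O(\eta^2\eps)$. Moreover,
$$z_j=2^{-j-1}\big(y(k)-r_{k+1}+O(\eta^2\eps)\big).$$
By (ii), its cost is at most $(\frac23+O(\eta))\eps^2\leq\eps^2$. The same strategy starts the induction at time $k_1$, before which the system is at rest.
\end{proof}

Let $q_n=p(k_{2n-1}-1)$ be the value of $p$ just before pulse $n$. Its signed distances to the sides of $[0,1-\eps_n]^2$ are
$$g_{f_i}(n)=1-\eps_n-\langle q_n,f_i\rangle,\qquad g_{-f_i}(n)=\langle q_n,f_i\rangle.$$
By Lemma \ref{Lbound} and (\ref{apriori}),
\begin{equation}\label{small}
g_f(n)\geq-C\eta^2\eps_n,\qquad p(k)=q_n+O(\eta\eps_n)\ \text{ throughout pulse }n.
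\end{equation}

\begin{prop}\label{Ppulse}
In the setting of Lemma \ref{Lbound}, fix $n$ and write $\eps=\eps_n$, $g_f=g_f(n)$. Then
$$q_{n+1}-q_n=\eta^2\sum_f(N_fKf-M_ff)+O(\eta^3\eps),$$
where the sum is over the four sides, and
$$\tfrac14(\eps-g_f)_+\leq N_f\leq\tfrac23(\eps-g_f)_+,\qquad M_f\geq0,\qquad M_f=0\ \text{ if }g_f\geq\eps/2.$$
\end{prop}

\begin{proof}
Put $h_f(l)=-\langle e(l),f\rangle$, and let $k$ be the first time of the stage of pulse $n$ that faces $f$. The argument of $\chi$ in (a) is $p_i(k-1)+2\eps-y_i(k-1)$ if $f=f_i$, and $p_i(k-1)-y_i(k-1)$ if $f=-f_i$. By Lemma \ref{Lbound}, it is positive in the first case and less than $1$ in the second. In both cases, (a) and (\ref{small}) give
\begin{equation}\label{first}
2h_f(k)=\big(\eps-g_f-h_{-f}(k-1)\big)_++O(\eta\eps).
\end{equation}
At the later times $l$ of the stage, (a) gives
\begin{equation}\label{later}
h_f(l)=t(l)h_f(l-1)+O(\eta E_l),\qquad t(l)\in[0,\tfrac12].
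\end{equation}
By Lemma \ref{Lbound}(ii), $h_{-f}(k-1)\geq-C\eta\eps$. Hence, throughout the stage,
\begin{equation}\label{lag}
|h_f(l)|\leq\tfrac12(\eps-g_f)_++C\eta\eps.
\end{equation}

If $g_f\leq2\eps$, then the distance to the side $-f$ exceeded $\frac12$ in the preceding stage. Applying (\ref{lag}) to that stage yields $h_{-f}(k-1)=O(\eta\eps)$, and for the very first stage this term is zero. If $g_f>2\eps$, the positive part in (\ref{first}) vanishes. In either case,
$$h_f(k)=\tfrac12(\eps-g_f)_++O(\eta\eps).$$
Now iterate (\ref{later}). By Lemma \ref{Lbound}(i), the absolute values of the resulting errors add up to $O(\eta\eps)$ over the stage. By (b), the sum of $\langle\mu,f\rangle$ over the stage is therefore $N_f+O(\eta\eps)$, where $N_f$ equals $\frac12(\eps-g_f)_+$ times a number in $[\frac12,\frac43]$. So the sum of $\mu$ over the pulse is $\sum_fN_ff+O(\eta\eps)$.

Let $M_f$ be the sum of $\langle\nu,f\rangle_+$ over the pulse, so that the sum of $\nu$ is $\sum_fM_ff$. Summing (b) gives the stated formula.

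It remains to consider $g_f\geq\eps/2$, with $f=\pm f_i$. During the pulse, the signed distance from $P$ to the side $f$ of $[0,1]^2$ is at least $g_f-C\eta\eps$. By (\ref{lag}) for $f$ and $-f$, we have $|e_i(l)|\leq\eps/4+C\eta\eps$ if $g_f\leq2\eps$, and $|e_i(l)|\leq\eps/2+C\eta\eps$ otherwise. So (c) excludes $\langle\nu,f\rangle>0$, and $M_f=0$.
\end{proof}

\noindent{\it Proof of Theorem} \ref{T3}\\
The bounds on the cost and the output follow from Lemma \ref{Lbound}(i). Write $K=I+8J$, where $J$ is the counterclockwise rotation by a right angle. Fix a side $f$ and let $f'=Jf$ be the next side. With $\eps=\eps_n$, Proposition \ref{Ppulse} gives
\begin{align}
g_f(n)-g_f(n+1)&\geq\eta^2\big(N_f-N_{-f}-8N_{f'}-M_f-C\eta\eps\big),\label{normal}\\
g_{f'}(n)-g_{f'}(n+1)&\geq\eta^2\big(N_{f'}-N_{-f'}+8N_f-8N_{-f}-M_{f'}-C\eta\eps\big).\label{tangent}
\end{align}
Let $\gamma_f(n)=g_f(n)/\eps_n$. While $\gamma_f\leq1$, it changes by $O(\eta)$ per pulse, by (\ref{small}), and the change of amplitude contributes only $O(\eta^3)$. Starting from a pulse with $\gamma_f\leq0.6$, we show that the system reaches $\gamma_{f'}\leq0.6$ after two phases, either of which may be empty.

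\emph{Sliding along the side $f$.} Suppose that $\gamma_f\leq0.6$ and $\gamma_{f'}\geq0.99$. Then
$$N_f\geq\frac{\eps}{10},\qquad N_{f'}\leq\frac{\eps}{150},\qquad N_{-f'}\leq\Big(\frac23+C\eta^2\Big)\eps,\qquad N_{-f}=M_{f'}=0.$$
If $\gamma_f\geq\frac12$, then $M_f=0$, and (\ref{normal}) shows that $\gamma_f$ decreases, since $\frac1{10}>\frac8{150}$. If $\gamma_f<\frac12$, it cannot exceed $0.6$ after one pulse. So $\gamma_f\leq0.6$ persists. By (\ref{tangent}) and $\frac8{10}-\frac23>\frac1{10}$, the distance $g_{f'}$ decreases by at least $\eta^2\eps_n/10$. It starts at most at $1$ and stays positive. Hence the amplitudes of the pulses in this phase add up to at most $10\eta^{-2}$. Since $\sum_n\eps_n=\infty$, the phase ends. At that moment $\gamma_f\leq0.6$ and $\gamma_{f'}<0.99$, so $q_n$ is within $O(\eps_n)$ of the corner of $[0,1]^2$ between $f$ and $f'$.

\emph{Attraction to the side $f'$.} Suppose now that $0.6<\gamma_{f'}<0.99$ and $g_{-f}\geq\frac12$. Then $N_{f'}\geq\eps/400$ and $N_{-f}=N_{-f'}=M_{f'}=0$. By (\ref{tangent}), $\gamma_{f'}$ decreases by at least $\eta^2/500$. At the start of this phase $g_{-f}\geq1-2\eps$. By (\ref{small}), $200\eta^{-2}$ pulses move $q_n$ by only $O(\eps_1/\eta)=O(\eta)$, so $g_{-f}\geq\frac12$ remains true that long. Therefore $\gamma_{f'}\leq0.6$ is reached within $200\eta^{-2}$ pulses, whose amplitudes add up to at most $200\leq\eta^{-2}$.

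Since $q_1=0$, we may start with $f=-f_2$ and repeat the two phases indefinitely. For $j\geq1$, let $n_j$ be the index at which the $j$-th sliding phase ends. Then $q_{n_j}=c_j+O(\eps_{n_j})$, and the amplitudes between $n_j$ and $n_{j+1}$ add up to at most $11\eta^{-2}$. By Lemma \ref{Lbound}(ii), $u(k)=(p(k),-p(k))+O(\eps(k))$, which proves the displayed bounds.

Between pulses $n_j$ and $n_{j+1}$, the point $p(k)$ stays within $O(\eps_{n_j})$ of the segment $[c_j,c_{j+1}]$ and crosses it from end to end in steps of size $O(\eps_{n_j})$. This identifies the accumulation points when $\eps_n\to0$.
\qed

\medskip
\noindent{\it Proof of Theorem} \ref{T4}\\
By Lemma \ref{Liss}, we can choose $0<\eps_*\leq\min(\eps_0,\eta^2)$, depending also on the weights, with the following property: if all set-points have norm at most $\eps_*$, then $b$ moves by at most $\frac18$ over any interval on which the set-point is constant.

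We build the set-points in epochs. In epoch $n$, let $\eps=\eps_*/n$, and let $i=1$ for odd $n$ and $i=2$ for even $n$. The epoch starts from a state with $\|y\|+\|a\|\leq\eta\eps$ and $|b|\leq\frac54$, and it repeats the pair of set-points $\eps f_i,\,0$.

For Plant B we have $P=r_k$. We claim that, as long as $|b|\leq\frac32$, we have $E_k\leq\eps$ and $a(k)=O(\eps)$, and $y(k)$ is within $O(\eta\eps)$ of the segment $[0,\eps f_i]$. Indeed, if the bounds on $a$ and $y$ hold at time $k-1$, then the strategy $a_j=r_k$, $\Delta b_j=0$ costs at most $(\frac13+O(\eta))\eps^2$. By the second part of Lemma \ref{Lstep}(a), each coordinate of the deviation of $y$ from the segment is then at least halved, up to an error $C\eta\eps$. Finally, (\ref{plant}) bounds $a(k)$.

At the first step of a pair, $P-e'=2\eps f_i-y(k-1)$ is within $O(\eta\eps)$ of $[0,1]^2$, so $e(k)=O(\eta\eps)$. At the second step, $P-e'=-\eps f_i+O(\eta\eps)$, so $e(k)=\frac12\eps f_i+O(\eta\eps)$. By Lemma \ref{Lstep}(b), the pair changes $b$ by
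$$\eta^2\eps\big(\tfrac12\kappa Kf_i+O(\eta)\big),\qquad\kappa\in[\tfrac12,\tfrac23].$$
As $Kf_1=1$ and $Kf_2=-1$, each pair raises $b$ by at least $\eta^2\eps/5$ in an odd epoch, and lowers it by at least as much in an even one.

Stop the pairs as soon as $b\geq1$ in an odd epoch, or $b\leq-1$ in an even one. Until then $|b|\leq\frac32$, and at that moment $|b|\leq\frac98$. Then hold the set-point at $0$. We keep $|b|\leq\frac54$, while $y$ and $a=D_0u$ tend to zero by Lemma \ref{Liss}. So the next epoch can start after a finite wait.
\qed

\medskip
\noindent{\it Proof of Corollary} \ref{C1}\\
Sufficiency is contained in Theorem \ref{T1}. For necessity let $m\geq2$. Theorem \ref{T4} settles $d=1$ in (i). For $d=2$, apply Theorem \ref{T3} with $\eps_n=\eta^2/(1+\eta^3n)$. The limit $0=D_0(\frac12,\frac12,-\frac12,-\frac12)$ belongs to $D_0(\inte\U)$, so this serves for both (i) and (ii). For $d>2$, add to Plant A inputs with zero columns in $D_0$ and $D_d$ and with ranges and rate ranges $[-1,1]$, and extend $R$ by an identity block. These inputs never move.
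\qed

\medskip
\noindent{\it Proof of Corollary} \ref{C2}\\
Take $k_s=s$ and $\tau_j=\eta^2(1-\eta^3)^j$. Choose $j_1<j_2<\cdots$ with $\psi(\sqrt2\tau_{j_i})\leq2^{-i}\tau_{j_i}$. Let $(\eps_n)$ list the $\tau_j$ in order, with $\tau_{j_i}$ repeated $\lceil1/\tau_{j_i}\rceil$ times. Then $\eps_n\to0$ and $\sum_n\eps_n=\infty$, so Theorem \ref{T3} applies. The series in the statement equals $3\sum_n\psi(\sqrt2\eps_n)$, which is finite.
\qed

\section{Appendix}

We check that Assumption \ref{A3} admits the slack weights for which Alvarez et al.\ (2024) prove convergence. Their Proposition 2.8 takes $S=\beta\hat S$, where $\|D_0v\|_{\hat S}=\|v\|$ for $v\in(\ker D_0)^\perp$. In both of our plants $D_0$ is onto, so $\hat S=(D_0D_0^T)^{-1}$. This is $\frac12I$ for Plant A and $I$ for Plant B.

Their proof requires $\beta>6C_3$, where the constant $C_3$ in their Appendix is at least twice the largest eigenvalue of $R+D_d^TGD_d$. Hence $\beta>12\eta^{-2}$, and $S=\sigma I$ with $\sigma>6\eta^{-2}$. Since $\eta_0(m)$ does not depend on $\sigma$, no increase of $\beta$ removes the drift.

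\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Alvarez, L.A., de Bernardini, D.F., Gallesco, C. Convergence and stability analysis of the extended infinite horizon model predictive control. arXiv:2411.14370 (2024).
\item Bernard, A., El Kharroubi, A. R\'egulations d\'eterministes et stochastiques dans le premier ``orthant'' de $\R^n$. Stochastics Stochastics Rep. 34 (1991) 149--167.
\item Durham, W.C., Bordignon, K.A. Multiple control effector rate limiting. J. Guid. Control Dyn. 19 (1996) 30--37.
\item Gonz\'alez, A.H., Odloak, D. A stable MPC with zone control. J. Process Control 19 (2009) 110--122.
\item Grimm, G., Messina, M.J., Tuna, S.E., Teel, A.R. Examples when nonlinear model predictive control is nonrobust. Automatica 40 (2004) 1729--1738.
\item Hoffman, A.J. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952) 263--265.
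\item Klein, C.A., Huang, C.-H. Review of pseudoinverse control for use with kinematically redundant manipulators. IEEE Trans. Syst. Man Cybern. 13 (1983) 245--250.
\item K\"ohler, J., M\"uller, M.A., Allg\"ower, F. A nonlinear tracking model predictive control scheme for dynamic target signals. Automatica 118 (2020) 109030.
\item Krupa, P., K\"ohler, J., Ferramosca, A., Alvarado, I., Zeilinger, M.N., Alamo, T., Limon, D. Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation. arXiv:2406.06157 (2024).
\item Limon, D., Alvarado, I., Alamo, T., Camacho, E.F. MPC for tracking piecewise constant references for constrained linear systems. Automatica 44 (2008) 2382--2387.
\item Odloak, D. Extended robust model predictive control. AIChE J. 50 (2004) 1824--1836.
\item Rawlings, J.B., Muske, K.R. The stability of constrained receding horizon control. IEEE Trans. Automat. Control 38 (1993) 1512--1516.
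\item Rodrigues, M.A., Odloak, D. MPC for stable linear systems with model uncertainty. Automatica 39 (2003) 569--583.
\item Williams, R.J. An invariance principle for semimartingale reflecting Brownian motions in an orthant. Queueing Systems 30 (1998) 5--25.
\end{list}

\end{document}
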